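\documentclass[10pt,twocolumn,twoside]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\theoremstyle{definition}
\newtheorem{rem}{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\Steer}{\mathrm{Steer}}

\title{Finite time distributed averaging over ring networks with bounded weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a ring of $m\ge 6$ agents that store one number each and must compute their exact average by symmetric convex pairwise exchanges, following a schedule fixed in advance. For even $m$, an algorithm of Falsone, Margellos, Garatti and Prandini needs only $m/2$ rounds, but the weight that an agent gives to its neighbor climbs to $1-2/m$. We determine the cost of capping this weight at $\beta\le1$. If, as in that algorithm, every round activates a perfect matching with one common weight, exact averaging is possible if and only if $\beta>1/(1+\sin(2\pi/m))$. If edges and weights are chosen freely, it is possible if and only if $\beta>1/2$, for either parity of $m$. The optimal number of rounds is then
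\[
m+(1-\beta)m^2\log\Big(2+\frac{(1-\beta)m}{2\beta-1}\Big)
\]
up to absolute constant factors. In particular, linear time requires $\beta=1-O(1/m)$. For every fixed $\beta\in(1/2,1)$ the optimum is $\Theta(m^2\log m)$, and this order is attained with weights bounded away from both $0$ and $1$ independently of $m$.
\end{abstract}

\section{Introduction}\label{sec:intro}

Many coordination tasks in a multi-agent system require the agents to agree on the mean of their data while talking only to their neighbors. In a gossip algorithm they do so in pairs, each agent replacing its estimate by a convex combination of its own and its partner's \cite{boyd}. Since \cite{tsitsiklis}, the asymptotic analysis of consensus has usually assumed that all coefficients in use, including the weight an agent gives to itself, are bounded below by a positive constant.

Time-varying coefficients can also produce the exact average in finite time. In \cite{falsone}, Falsone, Margellos, Garatti and Prandini achieve this on a ring of $m=2n$ agents in $n$ rounds, which equals the diameter and is therefore optimal. Their self-weights, however, decrease to $2/m$, so that in most rounds the agents almost swap their estimates. It is natural to ask how far these self-weights can be raised, and at what cost in time.

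Several lines of work come close to this question. In \cite{nedic}, doubly stochastic iterations with coefficients bounded below are shown to reach accuracy $\delta$ in $O(m^2\log(1/\delta))$ rounds under a uniform connectivity assumption. In \cite{olshevsky}, a lower bound of the same order is proved on a line. It concerns time-invariant update rules, which are shown never to terminate exactly. In \cite{mangoubi}, periodic gossip is accelerated by a constant weight other than $1/2$, much as in successive over-relaxation \cite{young}.

As for exact averaging, in \cite{shi} it is shown that symmetric gossip with weight $1/2$ requires $m$ to be a power of two. In \cite{ko,hendrickx}, variable weights are used to average on any connected undirected graph. The matrices in \cite{hendrickx} have positive diagonals, but they need not be symmetric, and no bound uniform in $m$ is imposed on their entries. A symmetric exchange is also the mean of a random swap, and the exact shuffle of a path in \cite{angel} uses swap probabilities that again tend to one. Finally, in \cite{platnick}, the least depth of a network of fair adjacent swaps that approximately shuffles $m$ cards is shown to be asymptotic to $\pi^{-2}m^2\log m$. That result covers all schedules, but it concerns the whole permutation on a path, and its proof uses a positivity property that fails for weights above $1/2$.

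In this work we answer the question for symmetric gossip with one stored number per agent, on rings with $m\ge6$. Within the protocol of \cite{falsone}, which has one weight per round, the smallest self-weight cannot be raised by a factor of $\pi$, however many rounds are allowed. With edge-dependent weights, every self-weight below $1/2$ becomes feasible. We find the optimal number of rounds up to absolute constants, simultaneously for all these ring sizes and all weight bounds. It follows that self-weights of order $1/m$ are the largest compatible with linear time. To our knowledge, both the lower bound and the construction are new.

Section~\ref{sec:setup} describes the model. Section~\ref{sec:solution} treats first common weights and then edge-dependent ones, and Section~\ref{sec:conclusions} lists some open points.

\section{Problem setup}\label{sec:setup}

The agents are indexed by $i=1,\dots,m$ modulo $m$, and the edges of the ring are the pairs $\{i,i+1\}$. Agent $i$ stores a single number $x_i$. An \emph{exchange} with weight $\alpha$ on the edge $\{i,j\}$ is the simultaneous update
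\begin{equation}\label{eq:update}
\begin{aligned}
x_i&\gets(1-\alpha)x_i+\alpha x_j,\\
x_j&\gets(1-\alpha)x_j+\alpha x_i .
\end{aligned}
\end{equation}
A \emph{round} consists of exchanges on disjoint edges, each with its own weight. A \emph{schedule} is a finite sequence of rounds, chosen independently of the data. It is \emph{exact} if, for all initial values, every agent ends with their average $\bar x$.

We shall use the following result \cite[Theorem~1]{falsone}. For $m=2n\ge4$, alternate the two perfect matchings of the ring for $n$ rounds, giving all edges of round $k$ the weight
\begin{equation}\label{eq:source}
\alpha_k=\frac{k}{k+1}\quad(k<n),\qquad \alpha_n=\frac12 .
\end{equation}
This schedule is exact. Its largest weight is $1-2/m$.

For $\beta\in[0,1]$, let $T(m,\beta)$ be the least number of rounds of an exact schedule with all weights in $[0,\beta]$, or $\infty$ if there is none. Our problem is to determine $T(m,\beta)$. We write
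\[
\eps=1-\beta,\qquad q=\max\{2\beta-1,0\},
\]
so that $\eps$ is the guaranteed self-weight. Logarithms are natural, and implied constants are absolute unless $\beta$ is said to be fixed.

It is often convenient to use heights, as is standard for adjacent transpositions \cite{wilson,platnick}. Since \eqref{eq:update} commutes with adding a constant, we may assume $\bar x=0$. Then $x_i=h_i-h_{i-1}$ for a vector $h$ on the ring, unique up to an additive constant. An exchange on $\{i,i+1\}$ changes only $h_i$, according to
\begin{equation}\label{eq:height}
h_i\gets(1-2\alpha)h_i+\alpha(h_{i-1}+h_{i+1}).
\end{equation}
A schedule is exact if and only if it maps every $h$ to a constant vector.

\section{Proposed solution}\label{sec:solution}

We begin with the protocol of \cite{falsone}, for which there is an exact threshold. We then prove a lower bound for arbitrary schedules, and construct schedules that match it.

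\subsection{Ring with one weight per round}

\begin{thm}[Threshold for common weights]\label{thm:common}
Let $m=2n\ge6$. There is an exact schedule that alternates the two perfect matchings, with one weight $\alpha_k\in[0,\beta]$ per round, if and only if
\[
\beta>\beta^*:=\frac{1}{1+\sin(2\pi/m)} .
\]
\end{thm}

\begin{proof}
For $j=0,\dots,n-1$ and $\theta=2\pi j/m$, let $V_j$ consist of the complex height vectors with $h_l=ae^{\mathrm{i}\theta l}$ for odd $l$ and $h_l=be^{\mathrm{i}\theta l}$ for even $l$. These spaces contain all Fourier modes, so they span $\mathbb C^m$. By \eqref{eq:height} each is invariant, and a round performs one of the updates
\[
a\gets(1-2\alpha)a+2\alpha cb,\qquad b\gets(1-2\alpha)b+2\alpha ca,
\]
where $c=\cos\theta$. One round with weight $1/2$ maps $V_0$ to the constants. For $j\ge1$, the only constant vector in $V_j$ is zero, so $V_j$ has to be annihilated. Changing the sign of $b$ if necessary, we then have $0\le c\le\cos(2\pi/m)$. Note that $\beta^*>1/2$ and
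\begin{equation}\label{eq:disc}
\beta^2c^2-(2\beta-1)=(1-\beta)^2-\beta^2\sin^2\theta .
\end{equation}

{\bf Step 1 (necessity):} It suffices to exclude $\beta=\beta^*$. Take $j=1$. By \eqref{eq:disc}, $r:=\beta c=\sqrt q\in(0,1)$. Consider the states with $a,b>0$ and $\rho=a/b\in[r,1/r]$. Updating $a$ with weight $\beta$ maps $\rho$ to
\[
2r-r^2\rho\in[r,2r-r^3]\subset[r,1/r].
\]
A smaller weight gives a ratio between this one and $\rho$. The update of $b$ is symmetric. This set of states is thus invariant, and $V_1$ is never annihilated.

{\bf Step 2 (sufficiency):} Let $\beta>\beta^*$ and $j\ge1$, so that $\beta^2c^2<q$ by \eqref{eq:disc}. A round with weight $1/2$, say on $a$, maps $V_j$ to the line spanned by $(a,b)=(c,1)$. It remains to annihilate this vector. As soon as the coordinate just updated is zero, one more round with weight $1/2$ does so.

While both coordinates are positive, let $\rho$ be the ratio of the one about to be updated to the other. If $2\beta c-q\rho\le0$, some weight in $(0,\beta]$ makes the updated coordinate zero. Otherwise use weight $\beta$. The next ratio is $1/(2\beta c-q\rho)$. It exceeds $\rho$, because $q\rho^2-2\beta c\rho+1$ has no real root. If this went on forever, the ratios would increase, stay below $2\beta c/q$, and converge to such a root. Hence the process ends. Treating the spaces $V_j$ one after the other gives an exact schedule.
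\end{proof}

\begin{rem}[Room for improvement]
Since $1-\beta^*<2\pi/m$, the smallest self-weight in \eqref{eq:source} is within a factor $\pi$ of the best possible for this protocol. The number $2\beta^*$ is Young's optimal over-relaxation parameter \cite{young} for the Jacobi eigenvalue $\cos(2\pi/m)$.
\end{rem}

\subsection{Ring with edge-dependent weights: lower bound}

We now allow arbitrary schedules. The proof follows the areas of triangles formed by planar data. Weights up to $1/2$ never make these areas negative, which is the mechanism behind the determinants of Karlin and McGregor \cite{karlin}. We bound their decay with a discrete form of Nash's weighted logarithm \cite{nash}, and show that larger weights have only a small cumulative effect. A different combination of Jensen's inequality and an energy estimate is used for weight $1/2$ in \cite{platnick}.

\begin{thm}[Lower bound]\label{thm:lower}
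Let $m\ge6$ and $\beta<1$. If an exact schedule with weights in $[0,\beta]$ contains $N$ exchanges, then $\beta>1/2$ and
\begin{equation}\label{eq:lower}
N\ge 2^{-16}\,\eps m^3\log\frac{\eps m}{2^{15}q^2}.
\end{equation}
\end{thm}

\begin{proof}
Perform the exchanges one at a time, the $t$-th on the edge $e_t$ with weight $\alpha_t$. Apply them to both coordinates of the points
\[
z_i=\big(\cos(2\pi i/m),\,\sin(2\pi i/m)\big).
\]
The points stay in the unit disc. Let $g_t$ be the distance between the two points of $e_t$ just before exchange $t$. That exchange lowers $\sum_i|z_i|^2$ by $2\alpha_t(1-\alpha_t)g_t^2$, and therefore
\begin{equation}\label{eq:energy}
\sum_{t:\,\alpha_t>1/2}g_t^2\le\frac m\eps .
\end{equation}

For a set $\xi=\{a,b,c\}$ of three agents, listed in cyclic order, let $\omega_t(\xi)$ be the value of $\det(z_b-z_a,z_c-z_a)$ after $t$ exchanges. Then $\omega_0>0$, and exactness gives $\omega_N=0$. An exchange acts on $\omega$ as follows.
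\begin{enumerate}
\item If $\xi\cap e_t=\emptyset$, then $\omega_t(\xi)=\omega_{t-1}(\xi)$.
\item If $\xi$ contains exactly one endpoint of $e_t$, let $\xi'$ be obtained by replacing it with the other. This preserves the cyclic order, and the determinant is affine in each point, so
\[
\omega_t(\xi)=(1-\alpha_t)\omega_{t-1}(\xi)+\alpha_t\omega_{t-1}(\xi').
\]
\item If $e_t\subset\xi$, the two points keep their midpoint and their difference is multiplied by $1-2\alpha_t$. Hence
\[
\omega_t(\xi)=(1-2\alpha_t)\omega_{t-1}(\xi).
\]
In this case we also have $|\omega_{t-1}(\xi)|\le2g_t$.
\end{enumerate}
Define $u_t\ge0$ by $u_0=\omega_0$ and the same recursion, with $1-2\alpha_t$ replaced by $\max\{1-2\alpha_t,0\}$ in case 3. We estimate $\sum_\xi u_N(\xi)^2$ from both sides.

{\bf Step 1 (upper estimate):} Put $d_t=u_t-\omega_t$. On the triples of cases 1 and 2, $d$ undergoes a doubly stochastic map, which does not increase its sum of squares. In case 3 with $\alpha_t\le1/2$, we have $|d_t(\xi)|\le|d_{t-1}(\xi)|$. In case 3 with $\alpha_t>1/2$, we have $u_t(\xi)=0$, so $|d_t(\xi)|\le2qg_t$. Fewer than $m$ triples contain $e_t$. Since $d_0=0$ and $d_N=u_N$, \eqref{eq:energy} gives
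\begin{equation}\label{eq:uupper}
\sum_\xi u_N(\xi)^2\le\frac{4q^2m^2}{\eps}.
\end{equation}

{\bf Step 2 (three separated arcs):} Let $r=\lfloor m/6\rfloor$ and
\[
I_s=\{(2s-2)r+1,\dots,(2s-1)r\},\qquad s=1,2,3,
\]
and let $I$ be the union of these arcs. Agents in different arcs are at distance at least $r+1$, which exceeds both $1$ and $m/6$. An initial triangle with one vertex in each arc thus has all its angles in $[\pi/6,2\pi/3]$. Its determinant is four times the product of their sines, hence at least $1/2$.

Let $v_0$ be the indicator of $I$. Obtain $v_t$ from $v_{t-1}$ by applying exchange $t$ and then resetting the entries outside $I$ to zero. As $\beta<1$, $v_t$ is positive on $I$. For $(a,b,c)\in I_1\times I_2\times I_3$ case 3 never occurs, and induction on $t$ gives
\begin{equation}\label{eq:product}
u_t(\{a,b,c\})\ge\tfrac12\,v_t(a)v_t(b)v_t(c).
\end{equation}
When the replacement in case 2 leaves $I$, the induction uses only $u_{t-1}(\xi')\ge0$.

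{\bf Step 3 (decay of $v$):} Let $\psi_i=\sin(\pi l/(r+1))$ if $i$ is the $l$-th agent of one of the arcs, and $\psi_i=0$ outside $I$. Define
\[
G_t=\sum_{i\in I}\psi_i^2\log v_t(i),
\]
so that $G_0=0$. Write $\alpha=\alpha_t$ and $e_t=\{i,j\}$, with $A=\psi_i^2\le B=\psi_j^2$. If $\alpha=0$ or $B=0$, then $G$ does not change. Otherwise we claim that
\begin{equation}\label{eq:local}
G_t-G_{t-1}\ge-\frac{\alpha}{1-\alpha}\,\frac{(B-A)^2}{B}.
\end{equation}
For $A=0$ this is $\log(1-\alpha)\ge-\alpha/(1-\alpha)$. For $A>0$, put $\sigma=\log(v_{t-1}(j)/v_{t-1}(i))$ and $\gamma=\alpha A/B$. By concavity of the logarithm, the increment of $\log v(i)$ is
\[
\log(1-\alpha+\alpha e^{\sigma})\ge\alpha\sigma .
\]
By concavity with weights $1-\gamma$ and $\gamma$, followed by $\log y\le y-1$, the increment of $\log v(j)$ is
\begin{align*}
&\log(1-\alpha+\alpha e^{-\sigma})\\
&\quad\ge-\gamma\sigma-\gamma\log\frac\gamma\alpha-(1-\gamma)\log\frac{1-\gamma}{1-\alpha}\\
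&\quad\ge-\gamma\sigma-\frac{(\alpha-\gamma)^2}{\alpha(1-\alpha)} .
\end{align*}
Multiply these two inequalities by $A$ and $B$ and add them. The terms in $\sigma$ cancel, and \eqref{eq:local} follows.

Now $(B-A)^2/B\le4(\psi_j-\psi_i)^2\le4\pi^2/(r+1)^2$. Summing \eqref{eq:local} over $t$ gives
\begin{equation}\label{eq:G}
G_N\ge-\frac{4\pi^2N}{\eps(r+1)^2}.
\end{equation}

{\bf Step 4 (lower estimate):} On each arc, $\psi_i^2\le1$ and $\sum\psi_i^2=(r+1)/2$. Jensen's inequality yields
\[
\sum_{i\in I_s}v_N(i)^2\ge\frac{r+1}2\exp\Big(\frac4{r+1}\sum_{i\in I_s}\psi_i^2\log v_N(i)\Big).
\]
Multiplying over the three arcs and using \eqref{eq:product}, \eqref{eq:G} and $r+1>m/6$, we obtain
\begin{align*}
\sum_\xi u_N(\xi)^2&\ge\frac{(r+1)^3}{32}\exp\Big(-\frac{16\pi^2N}{\eps(r+1)^3}\Big)\\
&\ge2^{-13}m^3\exp\Big(-\frac{2^{16}N}{\eps m^3}\Big).
\end{align*}
Comparison with \eqref{eq:uupper} shows that $q>0$ and proves \eqref{eq:lower}.
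\end{proof}

\subsection{Ring with edge-dependent weights: algorithm}

To cover all values of $\beta$ at once, we work with blocks of agents. Split the ring into $M\ge3$ consecutive blocks of sizes $n_1,\dots,n_M\in[K,2K]$, and suppose that all agents in block $j$ hold the value $y_j$. Assuming $\bar x=0$, write $n_jy_j=h_j-h_{j-1}$. The height $h_j$ belongs to the boundary between blocks $j$ and $j+1$, which we call \emph{node} $j$. A \emph{move} at node $j$ with parameter $\lambda$ is
\begin{equation}\label{eq:move}
\begin{aligned}
h_j&\gets h_j+\lambda(\hat h_j-h_j),\\
\hat h_j&=\frac{n_{j+1}h_{j-1}+n_jh_{j+1}}{n_j+n_{j+1}} .
\end{aligned}
\end{equation}
It preserves the sum over the two blocks and multiplies $y_j-y_{j+1}$ by $1-\lambda$. Both coefficients in $\hat h_j$ lie in $[1/3,2/3]$. A \emph{layer} is a set of simultaneous moves at pairwise nonadjacent nodes. If the blocks are single agents, a move is an exchange with $\alpha=\lambda/2$, and a layer is a round.

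Fix $0<\kappa\le1/4$. We shall use only parameters $\lambda\le1+\kappa$. Set
\[
\eta=\kappa^4/128,\qquad \Lambda=\log(M/\kappa).
\]
A \emph{segment} $[0,\ell]$, with $\ell\le M$, is a run of consecutive nodes, relabeled in either direction. Its two ends coincide when $\ell=M$. Layers \emph{on} a segment move only its interior nodes, so segments with disjoint interiors can be processed in parallel. We write $\|h\|$ for the maximum of $|h_j|$ over the segment under consideration.

To \emph{relax} a segment is to move its odd and its even interior nodes alternately, with $\lambda=1$. This does not enlarge the range of the heights. Place the nodes at points $p_j$ with $p_j-p_{j-1}=n_j/K\in[1,2]$, and let $L$ be the affine function of $p_j$ that agrees with $h$ at the two ends. At an interior node, $L$ gives each end a weight of at least $1/(2\ell)$. We relax \emph{to accuracy} $\delta$ by running enough layers to guarantee $\|h-L\|\le\delta$.

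Finally, $h$ is \emph{primed} on a segment with $\ell\ge3$ if $h_1\ne0$ and
\begin{equation}\label{eq:primed}
h_0=h_\ell=0,\quad |h_2|\le\tfrac\eta2|h_1|,\quad \|h\|\le M^6|h_1| .
\end{equation}
A primed vector has an isolated peak at node $1$, whose sign can be reversed by a move with $\lambda$ only slightly above $1$. Algorithm~\ref{algo:steer} uses the peak to bring another node to a prescribed small value. Algorithm~\ref{algo:erase} builds a second peak at the far end, splits the segment, and recurses until the vector is zero. Both are run offline on a known vector, and their output is a list of moves. In both, $\tau=\eta/(8\ell)$.

\begin{algorithm}[t]
\caption{$\Steer(j,j',\gamma)$, for $2\le j<j'\le\ell$}
\label{algo:steer}
\begin{algorithmic}[1]
\STATE move node $2$ to the value $2\eta\operatorname{sign}(h_1)$
\STATE move node $1$ to the value $-\kappa h_1/2$
\STATE move node $2$ to a value $u\in[-\eta,\eta]$, chosen so that line 4 ends with $h_j=\gamma$
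\STATE relax $[2,j']$ to accuracy $\tau$
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[t]
\caption{Erasing a vector primed on $[0,\ell]$}
\label{algo:erase}
\begin{algorithmic}[1]
\STATE choose units in which $h_1=1$
\STATE relax $[2,\ell]$ to accuracy $\eta/2$
\IF{$\ell\le5$}
\STATE $\Steer(j,j+1,0)$ for $j=\ell-1,\dots,2$
\STATE move node $1$ with $\lambda=1$
\ELSE
\STATE $c\gets\lfloor\ell/2\rfloor$
\STATE $\Steer(\ell-1,\ell,\tau)$; $\Steer(\ell-2,\ell-1,0)$
\STATE $\Steer(c,\ell-2,0)$; $\Steer(2,c,0)$
\STATE in parallel, erase $[0,c]$ and the reversal of $[c,\ell]$
\ENDIF
\end{algorithmic}
\end{algorithm}

\begin{thm}[Finite time consensus of the blocks]\label{thm:blocks}
For $M\ge3$ blocks with sizes in $[K,2K]$ and $0<\kappa\le1/4$, there is a sequence of $O(M^2\Lambda)$ layers, with all parameters in $[\eta/4,1+\kappa]$, that maps every height vector to a constant vector.
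\end{thm}

\begin{proof}
Steps 1--3 show that Algorithm~\ref{algo:erase} annihilates a primed vector. Steps 4 and 5 use it to reduce the rank on a segment to at most one. Step 6 removes the last dimension.

{\bf Step 1 (cost of relaxation):} Moves on a segment fix $L$. Let $\phi_j=(p_j-p_0)(p_\ell-p_j)$. At interior nodes, $1\le\phi_j\le\ell^2$ and
\[
\hat\phi_j=\phi_j-(p_j-p_{j-1})(p_{j+1}-p_j)\le(1-\ell^{-2})\phi_j .
\]
If $|h-L|\le C\phi$ entrywise, then two layers of relaxation give $|h-L|\le C(1-\ell^{-2})\phi$. Hence, if initially $\|h\|\le H$, after $2s$ layers we have
\begin{equation}\label{eq:relax}
\|h-L\|\le2H\ell^2e^{-s/\ell^2}.
\end{equation}
In every relaxation below, the accuracy is at least $H$ times a fixed power of $\kappa/M\le1/12$. Each thus takes $O(\ell^2\Lambda)$ layers.

{\bf Step 2 (steering):} Suppose that $h_0=0$ and
\begin{equation}\label{eq:pre}
\begin{gathered}
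(\kappa/2)^3\le|h_1|\le1,\qquad |h_{j'}|\le\tau,\qquad|\gamma|\le\tau,\\
|h_i|\le\eta\quad(2\le i\le\ell).
\end{gathered}
\end{equation}
We check that Algorithm~\ref{algo:steer} can be carried out. By symmetry let $h_1>0$, and note that $\kappa h_1/2\ge8\eta$.

In line 1, $\hat h_2\ge\frac83\eta-\frac23\eta=2\eta$, so the value $2\eta$ is reached with $\lambda\le1$. In line 2, $0\le\hat h_1\le\frac43\eta$, and the required parameter is
\[
\lambda=\frac{(1+\kappa/2)h_1}{h_1-\hat h_1}.
\]
It lies in $[1,1+\kappa]$, because $(1+\kappa)\hat h_1\le\frac53\eta\le\kappa h_1/2$. In line 3, $h_1\le-8\eta$ gives $\hat h_2\le-2\eta$, so any $u\in[-\eta,\eta]$ is reached with $\lambda\le1$. In lines 1 and 3 the height changes by at least $\eta$ while $|\hat h_2-h_2|\le2$, so $\lambda\ge\eta/2$.

Choose the length of line 4 from \eqref{eq:relax} with $H=\eta$, independently of $u$. The final $h_j$ is then an affine function of $u$. For $u=\eta$ it is at least $\eta/(2\ell)-2\tau=2\tau$, and for $u=-\eta$ it is at most $-2\tau$. Some $u$ therefore gives $h_j=\gamma$.

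The call multiplies $|h_1|$ by $\kappa/2$, does not touch nodes $j',\dots,\ell$, and ends with $|h_i|\le\eta$ for all $i\ge2$.

{\bf Step 3 (erasing):} By \eqref{eq:primed}, after line 2 of Algorithm~\ref{algo:erase} we have $|h_i|\le\eta$ for $i\ge2$. At most four calls of $\Steer$ follow. In each, node $j'$ is either $\ell$ or the node set by the preceding call. Thus \eqref{eq:pre} always holds, and no value that has been set is disturbed.

If $\ell\le5$, only $h_1$ is nonzero after line 4, and line 5 annihilates it. If $\ell\ge6$, then $2<c<\ell-2$, and after line 9
\begin{gather*}
h_0=h_2=h_c=h_{\ell-2}=h_\ell=0,\\
|h_1|=8\eta,\qquad h_{\ell-1}=\eta/(8\ell).
\end{gather*}
All other heights are at most $\eta$ in absolute value. As $8\ell\le M^6$, the vector is primed on both segments in line 10. Their lengths lie between $3$ and $2\ell/3$, so by induction it is annihilated. Each call spends $O(\ell^2\Lambda)$ layers before the parallel recursion. Summing a geometric series, the total is $O(\ell^2\Lambda)$.

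{\bf Step 4 (removing one dimension):} Let $W$ be a space of vectors on $[0,\ell]$ that vanish at both ends, with $\dim W\ge2$. We show that $O(\ell^2\Lambda)$ layers on the segment can annihilate a nonzero element of $W$. We may assume $\dim W=2$, and necessarily $\ell\ge3$.

Choose nodes $a<b$ that maximize the absolute value of the $2\times2$ minor of a basis of $W$. By Cramer's rule, $W$ has a basis $f,g$ with
\[
f_a=g_b=1,\qquad f_b=g_a=0,\qquad \|f\|,\|g\|\le1 .
\]
Relax $[0,a]$ and then $[1,b]$, both to accuracy $\delta=1/(32\ell^2)$, and keep the names $f,g$ for the images. The first relaxation gives
\[
f_1\ge\frac1{2\ell}-\delta\ge\frac1{4\ell},\qquad |g_1|\le\delta .
\]
The second preserves these values and gives $g_2\ge1/(2\ell)-2\delta\ge1/(4\ell)$. These bounds also hold if $a=1$ or $b=2$, when there is nothing to relax.

The vector $w=g_2f-f_2g$ now satisfies
\[
w_2=0,\qquad w_1\ge\frac1{16\ell^2}-\delta=\delta,\qquad\|w\|\le2 .
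\]
Since $2/\delta=64\ell^2\le M^6$, it is primed. It is the image of a nonzero element of $W$, and Step 3 annihilates it.

{\bf Step 5 (rank one on a segment):} On every segment there are $O(\ell^2\Lambda)$ layers whose action on the vectors vanishing at both ends has rank at most one. For $\ell\le2$ this is trivial. Otherwise let $c=\lfloor\ell/2\rfloor$, and apply the statement inductively to $[0,c]$ and $[c,\ell]$ in parallel.

The vectors with $h_c=0$ form a subspace of codimension one, whose image has dimension at most two. The rank is therefore at most three, and at most two applications of Step 4 to the image reduce it to at most one. The numbers of layers again form a geometric series.

{\bf Step 6 (closing the ring):} Apply Step 5 to $[0,M]$. Every height vector is a constant plus a vector vanishing at node $0$, and moves fix constants. The image is thus spanned by the constants and one vector $f$. It remains to make $f$ constant, if it is not so already.

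By scaling and adding a constant, let $\max f=1$ and $\min f=0$. Relax the two segments between a node of maximum and a node of minimum to accuracy $1/(4M)$. Both neighbors of that node of maximum then have height at most $1-1/(4M)$. Relabel the ring so that it is node $1$ and $f_2\le f_0$, and subtract $f_0$. Now
\[
f_0=0,\quad f_1=\max f\ge\frac1{4M},\quad f_2\le0,\quad\|f\|\le1 .
\]
Relaxing $[1,M]$ to accuracy $f_1/(2M)$ would make $f_2\ge0$. Stop this relaxation as soon as $f_2\ge-\eta f_1/2$, possibly before it begins. If the last move at node $2$ would make $f_2$ positive, reduce its parameter so that $f_2$ becomes zero. Before this move $|f_2|>\eta f_1/2$ and $0<\hat f_2\le f_1$, so the reduced parameter is
\[
\lambda=\frac{|f_2|}{|f_2|+\hat f_2}\ge\frac\eta4 .
\]
The vector $f$ is now primed on $[0,M]$, and Step 3 completes the proof.
\end{proof}

It remains to implement moves by exchanges. When $\beta$ is close to one, the schedule \eqref{eq:source} allows us to do so on long blocks.

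\begin{thm}[Optimal number of rounds]\label{thm:main}
Let $m\ge6$. If $\beta\le1/2$, then $T(m,\beta)=\infty$. If $1/2<\beta\le1$, then, with absolute implied constants,
\begin{equation}\label{eq:main}
T(m,\beta)=\Theta\Big(m+\eps m^2\log\big(2+\eps m/q\big)\Big).
\end{equation}
In the latter case, with $\kappa=\min\{q,1/4\}$, there is also an exact schedule of $O(m^2\log(m/\kappa))$ rounds in which every exchange has weight in $[2^{-10}\kappa^4,\beta]$.
\end{thm}

\begin{proof}
The first statement is part of Theorem~\ref{thm:lower}. The last is Theorem~\ref{thm:blocks} with single agents as blocks and $\alpha=\lambda/2$. To prove \eqref{eq:main}, put $Y=\eps m/q$.

{\bf Step 1 (lower bound):} Information travels at most one edge per round, so $T\ge\lfloor m/2\rfloor$. If $Y<2^{30}$, then also $\eps m<2^{30}$, and this suffices. If $Y\ge2^{30}$, the logarithm in \eqref{eq:lower} is at least $\frac12\log Y$. A round contains at most $m/2$ exchanges, so $T\ge2^{-16}\eps m^2\log Y$.

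{\bf Step 2 (upper bound for $\eps>1/32$):} The last statement of the theorem suffices, since $m^2\le32\eps m^2$ and $m/\kappa\le128Y$.

{\bf Step 3 (upper bound for $\eps\le1/32$):} Now $\kappa=1/4$. With the convention $1/0=\infty$, let
\[
K=\min\big\{\lfloor1/(32\eps)\rfloor,\lfloor m/3\rfloor\big\},\qquad M=\lfloor m/K\rfloor\ge3 ,
\]
and split the ring into $M$ blocks with sizes in $[K,2K]$.

\emph{Averaging a block.} Consider a block with values $x_1,\dots,x_n$, where $2\le n\le2K$. Run \eqref{eq:source} on an auxiliary ring with values $x_1,\dots,x_n,x_n,\dots,x_1$. Both perfect matchings respect the mirror symmetry, so the two edges that join the halves always connect equal values and can be omitted. The first half is then an exact schedule for the block. It has $n$ rounds and weights at most $1-1/(2K)\le\beta$. We begin by averaging all blocks in this way.

\emph{Implementing a move.} The contents of two adjacent blocks of sizes $n,n'$ can be passed through each other by $n+n'-1\le4K$ rounds of swaps. Counting from the common boundary, the $a$-th value on one side crosses the $b$-th on the other in round $a+b-1$. Replace each swap by an exchange with weight $\alpha$, and then average each of the two original blocks.

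This linear operation preserves the sum and fixes constants. It therefore multiplies the difference of the two block values by a number $\mu(\alpha)$, which is continuous in $\alpha$. Taking block values $1$ and $0$ shows that
\[
\mu(0)=1,\qquad \mu(1)=-\frac{\min\{n,n'\}}{\max\{n,n'\}}\le-\frac12 .
\]
On values in $[0,1]$, using weight $\beta$ in place of $1$ changes each output of a round by at most $\eps$. Rounds are nonexpansive in the maximum norm, so
\[
\mu(\beta)\le\mu(1)+8K\eps\le-\tfrac14 .
\]
Every $\lambda\in[0,5/4]$ thus equals $1-\mu(\alpha)$ for some $\alpha\in[0,\beta]$. The moves of a layer involve disjoint pairs of blocks, so a layer takes at most $6K$ rounds.

\emph{Counting the rounds.} Theorem~\ref{thm:blocks} now gives an exact schedule of $O(KM^2\log M)$ rounds. If $K=\lfloor m/3\rfloor$, then $M\le5$ and this is $O(m)$. Otherwise $K\ge1/(64\eps)$, so $M\le64\eps m\le64Y$ and $KM^2\le64\eps m^2$, as required.
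\end{proof}

\begin{rem}[Speed of convergence]
By \eqref{eq:main}, exact averaging in $O(m)$ rounds is possible if and only if the guaranteed self-weight is $O(1/m)$, the order achieved in \eqref{eq:source}. A self-weight $m^{-s}$, with fixed $0<s<1$, requires order $m^{2-s}\log m$ rounds. For fixed $m\ge6$, the number of rounds diverges like $\log(1/q)$ as $\beta$ decreases to $1/2$.
\end{rem}

\begin{rem}[Efficiency]
For fixed $\beta\in(1/2,1)$, Theorems~\ref{thm:lower} and~\ref{thm:main} also show that the least number of exchanges is $\Theta(m^3\log m)$, against $m^2/4$ in \eqref{eq:source}. Taking $\beta=5/8$ gives weights in $[2^{-18},5/8]$ for every $m\ge6$. Hence the classical assumption of a uniform lower bound on all coefficients in use is compatible with exact gossip averaging on rings.
\end{rem}

\section{Conclusions}\label{sec:conclusions}

We determined, up to absolute constants, how the time needed for exact symmetric gossip averaging on a ring of at least six agents depends on the largest weight allowed. The near swaps in the algorithm of \cite{falsone} are unavoidable if one keeps either its linear running time or its alternating protocol with one weight per round. When both are given up, weights confined to a fixed subinterval of $(0,1)$ suffice, at the optimal cost of $\Theta(m^2\log m)$ rounds.

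The constants have not been optimized, and the schedules are computed offline from $m$ and $\beta$. The lower bounds do not cover asymmetric updates or additional memory, such as the second register used for odd rings in \cite{falsone}. The case of a path also remains open here: our construction leaves at most one error direction on a path, and it uses the closing edge of the ring to remove it.

\begin{thebibliography}{99}

\bibitem{boyd}
S.~Boyd, A.~Ghosh, B.~Prabhakar, and D.~Shah, ``Randomized gossip algorithms,'' \emph{IEEE Trans. Inf. Theory}, vol.~52, no.~6, 2006.

\bibitem{tsitsiklis}
J.~N. Tsitsiklis, ``Problems in decentralized decision making and computation,'' Ph.D. dissertation, MIT, 1984.

\bibitem{falsone}
A.~Falsone, K.~Margellos, S.~Garatti, and M.~Prandini, ``Finite time distributed averaging over ring networks,'' arXiv:1608.08358, 2016.

\bibitem{nedic}
A.~Nedi\'c, A.~Olshevsky, A.~Ozdaglar, and J.~N. Tsitsiklis, ``On distributed averaging algorithms and quantization effects,'' \emph{IEEE Trans. Autom. Control}, vol.~54, no.~11, 2009.

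\bibitem{olshevsky}
A.~Olshevsky and J.~N. Tsitsiklis, ``A lower bound for distributed averaging algorithms,'' arXiv:1003.5941, 2010.

\bibitem{mangoubi}
O.~Mangoubi, S.~Mou, J.~Liu, and A.~S. Morse, ``Towards optimal convex combination rules for gossiping,'' in \emph{Proc. American Control Conf.}, 2013.

\bibitem{young}
D.~Young, ``Iterative methods for solving partial difference equations of elliptic type,'' \emph{Trans. Amer. Math. Soc.}, vol.~76, 1954.

\bibitem{shi}
G.~Shi, B.~Li, M.~Johansson, and K.~H. Johansson, ``Finite-time convergent gossiping,'' \emph{IEEE/ACM Trans. Netw.}, vol.~24, no.~5, 2016.

\bibitem{ko}
C.-K. Ko and X.~Gao, ``On matrix factorization and finite-time average-consensus,'' in \emph{Proc. IEEE Conf. Decision and Control}, 2009.

\bibitem{hendrickx}
J.~M. Hendrickx, G.~Shi, and K.~H. Johansson, ``Finite-time consensus using stochastic matrices with positive diagonals,'' arXiv:1302.6668, 2013.

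\bibitem{angel}
O.~Angel and A.~E. Holroyd, ``Perfect shuffling by lazy swaps,'' \emph{Electron. Commun. Probab.}, vol.~23, 2018.

\bibitem{platnick}
J.~Platnick and E.~Anand, ``How many coin flips does it take to shuffle a deck?'' arXiv:2612.25892, 2026.

\bibitem{wilson}
D.~B. Wilson, ``Mixing times of lozenge tiling and card shuffling Markov chains,'' \emph{Ann. Appl. Probab.}, vol.~14, no.~1, 2004.

\bibitem{karlin}
S.~Karlin and J.~McGregor, ``Coincidence probabilities,'' \emph{Pacific J. Math.}, vol.~9, 1959.

\bibitem{nash}
J.~Nash, ``Continuity of solutions of parabolic and elliptic equations,'' \emph{Amer. J. Math.}, vol.~80, 1958.

\end{thebibliography}

\end{document}
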